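\documentclass{amsart}
\usepackage{times,mathtools,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title[Convergence of Multiple Shape Registration]{Convergence of Discretized Multiple Shape Registration using a Distance Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape analysis; optimal control; sliding constraints; triangulated surfaces.}

\begin{document}

\begin{abstract}
Multiple shape registration deforms several surfaces that are stitched to a common background or slide along it. Arguill\`ere, Tr\'elat, Trouv\'e and Younes sketched a proof that minimizers computed on finer and finer triangulations accumulate at minimizers of the continuous problem. We give a short, complete proof, based on estimating the distance between the two sides of each interface. Like theirs, it requires $C^2$ vector fields, convergent meshes and matching costs, vertices on the surfaces in the stitched case, and closed surfaces and a suitable vanishing tolerance in the sliding case. For sliding we also assume that the circumradii of the triangles tend to zero. This expresses a property that the original sketch takes for granted, and we show that the statement is false if it is omitted. The meshes need not be nested, and subsequences converge strongly.
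\end{abstract}

\maketitle

\section{Introduction}

Large deformation diffeomorphic metric mapping (LDDMM) compares two shapes by searching for a flow of small kinetic energy that brings one close to the other \cite{DGM,Trouve,Beg,Younes}. A single smooth flow is a poor model for neighboring organs that move against each other, and piecewise diffeomorphic models have been designed for this situation \cite{Risser,Bao}. In the multishape model of Arguill\`ere, Tr\'elat, Trouv\'e and Younes \cite{ATTY}, each shape has its own flow and the background has another. The flows are tied together along the interfaces by \emph{identity} or \emph{sliding} constraints.

Computations are made on triangulated surfaces. They are justified by the convergence statement of \cite[Section 4.4]{ATTY}: discrete minimizers accumulate at continuous ones, provided that the meshes are nested (identity) or that the discrete constraints are slightly relaxed (sliding).\footnote{All our comments on \cite{ATTY} concern the arXiv version of March 2015.} The argument sketched there takes the existence of a continuous minimizer, and the whole identity case, from \cite{ATTY0}. For sliding, it first converts the constraint into an equation on normal velocities. It then passes to the limit in this equation, using constant speed of the discrete minimizers and convergence of their normals and velocities at each time. This step is delicate, because the relaxed constraint is not invariant under changes of time and weak convergence gives no information at a given time. The closest other result is \cite[Theorem 2]{AMY}, on atrophy constraints with nested vertices. Its proof also starts from a continuous minimizer of constant speed, and takes a weak limit in the product of velocity and normal. Convergence results for matching problems without contact constraints can be found in \cite{NCT,HC}.

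In this paper, we pass to the limit in positions instead. Both constraints say that a \emph{gap} between the two sides of an interface vanishes. We show that the discrete constraints force this gap to be small, after which uniform convergence of the flows is enough to see that a limit is admissible. The two kinds of constraints are then handled by one argument, which uses no prior existence theorem, no property of geodesics and no nesting. The gap estimate also gives the equivalence between sliding and equality of normal velocities, for which \cite{ATTY} has a separate construction. The idea of relaxing the constraint, so that continuous controls become discrete competitors, is that of \cite{ATTY}. Our gap estimate adapts the nearest-point argument from the theory of flow-invariant sets \cite{Bony,Brezis,Redheffer}.

We work with $C^2$ vector fields and convergent matching costs, both of which the argument of \cite{ATTY} uses. One hypothesis has to be added. It is asserted in \cite{ATTY} that if the initial meshes converge in the $C^1$ sense, then the normals of their faces still converge after a smooth deformation. We show that this holds for all deformations exactly when the circumradii of the faces tend to zero, a condition known from finite elements \cite{KT}. We assume it in the sliding case, and give an example in which, without it, the convergence statement fails for every vanishing tolerance.

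\medskip

Section \ref{sec:lddmm} collects standard facts on flows. Section \ref{sec:multi} describes the continuous problem and proves the gap estimate. The convergence theorem is stated and proved in Section \ref{sec:discrete}. Section \ref{sec:examples}, on which the proof does not depend, contains the examples that explain its hypotheses.

\section{Large Deformation Diffeomorphic Metric Mapping}\label{sec:lddmm}

\subsection{Notation}
Let $V_1,\dots,V_n$ be Hilbert spaces continuously embedded in $C^2_0(\mR^3,\mR^3)$, the space of $C^2$ vector fields that vanish at infinity with their first two derivatives. Put $V=V_1\times\dots\times V_n$ and $H=L^2(0,1;V)$. A \emph{control} $u=(u_1,\dots,u_n)\in H$ generates flows $\varphi^u=(\varphi^u_1,\dots,\varphi^u_n)$ through
\[
\partial_t\varphi^u_k(t,x)=u_k(t,\varphi^u_k(t,x)),\qquad \varphi^u_k(0,x)=x .
\]
We write $\|g\|_{1,\infty}=\sup|g|+\sup|dg|$, using operator norms for derivatives. We denote by $\CD_M$ the set of $C^2$ diffeomorphisms $\phi$ of $\mR^3$ such that $|d\phi|$, $|(d\phi)^{-1}|$ and $|d^2\phi|$ are everywhere at most $M$.

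\subsection{Properties of Flows}
Gronwall's lemma, applied to the variational equations, gives the following classical bound \cite[Chapter 8]{Younes}. For every $R$ there is an $M$, depending only on $R$ and on the embedding constants, such that
\begin{equation}\label{eq:bound}
\|u\|_H\le R\quad\Longrightarrow\quad \varphi^u_k(t)\in\CD_M\ \text{ for all $k$ and $t$.}
\end{equation}
Almost every $t$ is a Lebesgue point of $u:[0,1]\to V$. At such a time, the integral form of the flow equation gives
\begin{equation}\label{eq:leb}
y(s)=y(t)+(s-t)\,u_k(t,y(t))+o(s-t),
\end{equation}
uniformly over all trajectories $y$ of $u_k$. We also need the weak continuity of flows, which goes back to \cite{DGM,Trouve}.

\begin{lemma}\label{lem:flow}
If $u^\ell\rightharpoonup u$ in $H$, then $\varphi^{u^\ell}(t)\to\varphi^u(t)$ in $C^1$ on compact sets, for every $t$.
\end{lemma}

\begin{proof}
Fix $k$ and $x$, and set
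\[
e_\ell(t)=|\varphi^{u^\ell}_k(t,x)-\varphi^u_k(t,x)|,\qquad
b_\ell(t)=\Big|\int_0^t(u^\ell_k-u_k)(s,\varphi^u_k(s,x))\,ds\Big|.
\]
By weak convergence, the $b_\ell$ are uniformly bounded and tend to $0$ pointwise. We have $e_\ell(t)\le b_\ell(t)+C\int_0^t\|u^\ell\|_V\,e_\ell\,ds$, so the Cauchy--Schwarz and Gronwall inequalities give $e_\ell(t)^2\le 2b_\ell(t)^2+C'\int_0^1b_\ell^2\,ds\to0$. By \eqref{eq:bound} and the Arzel\`a--Ascoli theorem, pointwise convergence implies $C^1$ convergence on compact sets.
\end{proof}

\section{Multiple Shape Problems}\label{sec:multi}

\subsection{General Problem}
Let $S_1,\dots,S_{n-1}$ be compact embedded $C^1$ surfaces in $\mR^3$. In the sliding case they have no boundary, as in \cite{ATTY}. The surface $S_k$ is moved by $\varphi^u_k$ as a shape, and by $\varphi^u_n$ as a part of the boundary of the background. We measure the disagreement between these two motions by the \emph{gap}
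\[
G(u)=
\begin{dcases}
\sup_{k,t}\ \max_{x\in S_k}|\varphi^u_k(t,x)-\varphi^u_n(t,x)| &\text{for identity constraints,}\\
\sup_{k,t}\ d_{\mathcal H}\big(\varphi^u_k(t,S_k),\varphi^u_n(t,S_k)\big) &\text{for sliding constraints,}
\end{dcases}
\]
where $d_{\mathcal H}$ is the Hausdorff distance. Thus $G(u)=0$ means that each $\varphi^u_n(t)^{-1}\circ\varphi^u_k(t)$ restricts to the identity of $S_k$ in the first case, and to a diffeomorphism of $S_k$ in the second. Let $U\ge0$ be a matching cost, defined on $n$-tuples of diffeomorphisms. The continuous problem is to minimize
\begin{equation}\label{eq:P}
J(u)=\tfrac12\|u\|_H^2+U(\varphi^u(1))\qquad\text{subject to}\qquad G(u)=0 .
\end{equation}
We denote its infimum by $m$.

\subsection{Induced Constraints}
For a diffeomorphism $\phi$ and a vector field $w$, let
\[
c_k(\phi,w)=\max_{z\in\phi(S_k)}|N(z)\cdot w(z)|,
\]
where $N(z)$ is a unit normal to $\phi(S_k)$ at $z$. The next lemma shows that the sliding gap is controlled by the jump of the normal velocity.

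\begin{lemma}\label{lem:gap}
Let $\|u\|_H\le R$, fix $k<n$, and put $c(t)=c_k(\varphi^u_n(t),u_k(t)-u_n(t))$. Then
\begin{equation}\label{eq:gap}
\sup_t\ d_{\mathcal H}\big(\varphi^u_k(t,S_k),\varphi^u_n(t,S_k)\big)\le C\int_0^1c(t)\,dt,
\end{equation}
where $C$ depends only on $R$ and on the embedding constants. Conversely, if the left-hand side vanishes, then $c=0$ almost everywhere.
\end{lemma}

\begin{proof}
Write $\Sigma(t)=\varphi^u_n(t,S_k)$. Let $y$ be any trajectory of $u_k$, and let $\rho(t)=\mathrm{dist}(y(t),\Sigma(t))$. This function is absolutely continuous, since all points move with speed at most $C\|u(t)\|_V$. Let $t\in(0,1)$ be a Lebesgue point of $u$ at which $\rho$ is differentiable. If $\rho(t)=0$, then $\rho'(t)=0$. Otherwise, let $z=\varphi^u_n(t,x)$ be a point of $\Sigma(t)$ nearest to $y(t)$, so that $N=(y(t)-z)/\rho(t)$ is a unit normal at $z$. The function $s\mapsto|y(s)-\varphi^u_n(s,x)|$ lies above $\rho$ and touches it at $t$, so the two have the same derivative there:
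\[
\rho'(t)=N\cdot\big(u_k(t,y(t))-u_k(t,z)\big)+N\cdot(u_k-u_n)(t,z).
\]
Hence $|\rho'|\le\|u_k\|_{1,\infty}\,\rho+c$ almost everywhere. By Gronwall's lemma, forward and backward in time, if $\rho$ vanishes at some time then $\rho\le C\int_0^1c$ at all times.

Taking $y(0)\in S_k$, we find that every point of $\varphi^u_k(t,S_k)$ is within $C\int_0^1c$ of $\Sigma(t)$. Taking for $y(t)$ any point of $\Sigma(t)$, we find that $y(0)$ is within $C\int_0^1c$ of $S_k$. By \eqref{eq:bound}, $y(t)$ is then within $MC\int_0^1c$ of $\varphi^u_k(t,S_k)$. This proves \eqref{eq:gap}.

For the converse, let $t$ be a Lebesgue point of $u$ and let $z\in\Sigma(t)$. The trajectory $y$ of $u_k$ with $y(t)=z$ satisfies $y(s)\in\Sigma(s)$ for all $s$. Follow $u_n$ from $y(s)$ at time $s$ to a point $z_s\in\Sigma(t)$ at time $t$. By \eqref{eq:leb},
\[
z+(s-t)u_k(t,z)=z_s+(s-t)u_n(t,z_s)+o(s-t).
\]
So $(u_k-u_n)(t,z)=\lim_{s\to t}(z_s-z)/(s-t)$ is tangent to $\Sigma(t)$.
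\end{proof}

In particular, for sliding, \eqref{eq:P} is the same problem as the one written in \cite{ATTY} with the constraint $N\cdot(u_k-u_n)=0$.

\section{Discrete Approximations}\label{sec:discrete}

\subsection{Discrete Problems}
For $\ell=1,2,\dots$, let $F_{k,\ell}$ be the finite set of faces of a triangulated surface approximating $S_k$. Faces are nondegenerate flat triangles. Let $h_\ell$ be their largest diameter and $r_\ell$ their largest circumradius, over all $k$, so that $h_\ell\le2r_\ell$.

A diffeomorphism $\phi$ acts on a face $f$ by moving its vertices $z_{f,0},z_{f,1},z_{f,2}$. The deformed face is the flat triangle spanned by their images. We denote a unit normal to it by $N(\phi,f)$, and set
\[
c_{k,\ell}(\phi,w)=\max_{f\in F_{k,\ell}}\Big|N(\phi,f)\cdot\frac13\sum_{j=0}^2w(\phi(z_{f,j}))\Big|,
\]
with the value $+\infty$ if a deformed face is degenerate. Following \cite{ATTY}, we say that $u$ is \emph{feasible at step $\ell$} if the following holds for every $k<n$.
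\begin{itemize}
\item {\bf Identity constraints:} $\varphi^u_k(t,z)=\varphi^u_n(t,z)$ for all $t$ and all vertices $z$ of $F_{k,\ell}$.
\item {\bf Sliding constraints:} $c_{k,\ell}(\varphi^u_n(t),u_k(t)-u_n(t))\le\eps_\ell$ for almost all $t$, where $\eps_\ell$ is a given tolerance.
\end{itemize}
(The faces could equally be carried by $\varphi^u_k$. One then exchanges $u_k$ and $u_n$ in the proofs.) The discrete problem is to minimize
\[
J_\ell(u)=\tfrac12\|u\|_H^2+U_\ell(\varphi^u(1))
\]
over feasible controls, where $U_\ell\ge0$ is a continuous function of the deformed vertices. The control $0$ is feasible, so the infimum $m_\ell$ satisfies $0\le m_\ell\le U_\ell(\id)$.

We make the following assumptions.
\begin{itemize}
\item[(i)] The interior of each $f\in F_{k,\ell}$ has a $C^1$ embedding $\psi_f$ into $S_k$, and the images partition $S_k$ up to a null set. Both $h_\ell$ and $\eta_\ell:=\max_f\|\psi_f-\id\|_{1,\infty}$ tend to $0$.
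\item[(ii)] $U_\ell(\phi^\ell)\to U(\phi)$ whenever $\phi^\ell,\phi\in(\CD_M)^n$ for some $M$ and $\phi^\ell\to\phi$ in $C^1$ on compact sets.
\item[(iii)] For identity constraints, the vertices of $F_{k,\ell}$ lie on $S_k$. For sliding constraints, $r_\ell\to0$.
\end{itemize}
Assumption (i) is the mesh hypothesis of \cite{ATTY}, and (ii) is the property of matching costs from which the argument there starts. The first half of (iii) is also assumed there. The second half is the added hypothesis. It follows from (i) whenever the angles of the faces stay away from $\pi$.

\begin{theorem}\label{th:main}
In the setting above, assume {\rm(i)--(iii)}. In the sliding case, assume also that
\[
\eps_\ell\to0\qquad\text{and}\qquad\eps_\ell\ge C_0(\eta_\ell+r_\ell),
\]
where $C_0$ is a constant that depends only on $\sup_\ell U_\ell(\id)$ and on the embedding constants. Then $m_\ell\to m$. If $u^\ell$ is feasible at step $\ell$ and $J_\ell(u^\ell)-m_\ell\to0$, then $(u^\ell)$ is bounded in $H$, and each of its weakly convergent subsequences converges strongly to a minimizer of \eqref{eq:P}. In particular, \eqref{eq:P} has a minimizer. The discrete problems have minimizers for all large $\ell$.
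\end{theorem}

From now on, we fix $R$ by $R^2=2+2\sup_\ell U_\ell(\id)$, which is finite by (ii), and take $M$ from \eqref{eq:bound}. The convergence proof uses only two facts about the discrete constraints, valid for all large $\ell$.
\begin{itemize}
\item[(a)] If $G(u)=0$ and $\|u(t)\|_V\le R$ for almost all $t$, then $u$ is feasible at step $\ell$.
\item[(b)] If $u$ is feasible at step $\ell$ and $\|u\|_H\le R$, then $G(u)\le\gamma_\ell$, where $\gamma_\ell\to0$ does not depend on $u$.
\end{itemize}
We check them for each kind of constraint, and then conclude.

\subsection{Identity Constraints}
Property (a) holds because the vertices lie on the surfaces. By (i), every point of $S_k$ is within $\eta_\ell+h_\ell$ of a vertex. Since the flows are $M$-Lipschitz, (b) holds with $\gamma_\ell=2M(\eta_\ell+h_\ell)$.

\subsection{Sliding Interface}
Here we need to compare $c_{k,\ell}$ with $c_k$. Time plays no role in this comparison, which rests on the circumradius bound for linear interpolation (see \cite{KT}). Put $\omega_\ell=\eta_\ell+r_\ell$.

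\begin{lemma}\label{lem:tri}
Assume {\rm(i)} and $r_\ell\to0$. There is a constant $C$, depending only on $M$, such that for all large $\ell$, all $\phi\in\CD_M$ and all $w\in C^1_0(\mR^3,\mR^3)$, the deformed faces are nondegenerate and
\[
|c_{k,\ell}(\phi,w)-c_k(\phi,w)|\le C\omega_\ell\|w\|_{1,\infty}.
\]
\end{lemma}

\begin{proof}
Let $I_f\phi$ be the affine map on a face $f$ that agrees with $\phi$ at the vertices. Let $h$ be the length of the longest side of $f$, let $z$ be the opposite vertex, and let $\theta$ be the angle at $z$. By the law of sines, $h/\sin\theta\le2r_\ell$. Let $\tau_1,\tau_2$ be the unit vectors along the edges leaving $z$. Taylor's formula gives $|(dI_f\phi-d\phi(z))\tau_i|\le Mh/2$. A unit vector $\tau$ parallel to $f$ has coordinates of size at most $1/\sin\theta$ in the basis $(\tau_1,\tau_2)$, so $|(dI_f\phi-d\phi(z))\tau|\le2Mr_\ell$.

Throughout the interior of $f$, we also have $|(d(\phi\circ\psi_f)-d\phi(z))\tau|\le M(2\eta_\ell+h)$, and both $I_f\phi$ and $\phi\circ\psi_f$ are within $M(\eta_\ell+h)$ of $\phi(z)$. Therefore
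\begin{equation}\label{eq:interp}
\|I_f\phi-\phi\circ\psi_f\|_{1,\infty}\le C\omega_\ell .
\end{equation}

Write $\tilde N[g]=\partial_1g\times\partial_2g$, in orthonormal coordinates on $f$. By \eqref{eq:interp}, $\tilde N[I_f\phi]$ is within $C\omega_\ell$ of $\tilde N[\phi\circ\psi_f]$, whose length is at least $(1-\eta_\ell)^2M^{-2}$. So, for large $\ell$, the deformed face is nondegenerate. Moreover, for every $x$ in the image of $\psi_f$, the unit normals $N(\phi,f)$ and $N(\phi(x))$ differ, up to sign, by at most $C\omega_\ell$. Finally, $|w(\phi(z_{f,j}))-w(\phi(x))|\le C\omega_\ell\|w\|_{1,\infty}$. The quantities maximized in $c_{k,\ell}$ and $c_k$, evaluated at $f$ and at $\phi(x)$, thus differ by at most $C\omega_\ell\|w\|_{1,\infty}$. We conclude by taking the supremum over all such pairs $(f,x)$, since the points $x$ are dense in $S_k$.
\end{proof}

Apply this with $\phi=\varphi^u_n(t)$ and $w=u_k(t)-u_n(t)$, where $\|u\|_H\le R$. Omitting these arguments, we obtain
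\[
|c_{k,\ell}-c_k|\le C_1\omega_\ell\|u(t)\|_V ,
\]
and we define $C_0=C_1R$. Under the hypotheses of (a), Lemma \ref{lem:gap} gives $c_k=0$ almost everywhere, so that $c_{k,\ell}\le C_0\omega_\ell\le\eps_\ell$. Under those of (b), we have $\int_0^1c_k\,dt\le\eps_\ell+C_0\omega_\ell\le2\eps_\ell$, so that $G(u)\le2C\eps_\ell$ by \eqref{eq:gap}.

\subsection{Convergence of Minimizers}
We first show that $\limsup m_\ell\le m$. Let $u$ satisfy $G(u)=0$ and $J(u)\le J(0)$, so that $\|u\|_H<R$. We bound its speed by the usual change of time. For $0<\kappa<R-\|u\|_H$, set
\[
L=\int_0^1(\|u\|_V+\kappa)\,ds\le\|u\|_H+\kappa,\qquad
\sigma(t)=\frac1L\int_0^t(\|u\|_V+\kappa)\,ds .
\]
Then $\sigma$ is an absolutely continuous bijection of $[0,1]$ with a Lipschitz inverse. The control defined by $\tilde u(\sigma(t))=u(t)/\sigma'(t)$ satisfies $\|\tilde u\|_V\le L<R$ almost everywhere, and $\varphi^{\tilde u}(\sigma(t))=\varphi^u(t)$. In particular $G(\tilde u)=0$. By (a), $\tilde u$ is feasible for all large $\ell$, and (ii) gives
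\[
\limsup m_\ell\le\tfrac12(\|u\|_H+\kappa)^2+U(\varphi^u(1)).
\]
Letting $\kappa\to0$ and taking the infimum over $u$ proves the claim.

Now let $(u^\ell)$ be as in the theorem. Since $m_\ell\le U_\ell(\id)$, we have $\|u^\ell\|_H\le R$ for large $\ell$, and (b) gives $G(u^\ell)\to0$. Consider a subsequence that converges weakly to some $u$. By Lemma \ref{lem:flow}, at each time the flows converge uniformly on the surfaces, so $G(u)=0$. By the same lemma and (ii), the matching costs converge to $U(\varphi^u(1))$. Since the norm is weakly lower semicontinuous, we have along the subsequence
\[
m\le J(u)\le\liminf J_\ell(u^\ell)\le\limsup J_\ell(u^\ell)=\limsup m_\ell\le m .
\]
Thus $u$ is a minimizer and $J_\ell(u^\ell)\to J(u)$. It follows that $\|u^\ell\|_H\to\|u\|_H$, so the convergence is strong. Sequences $(u^\ell)$ as in the theorem always exist, and each of their subsequences has a weakly convergent subsequence. Hence the whole sequence $m_\ell$ tends to $m$.

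This proves Theorem \ref{th:main} except for its last sentence, which has not been used and is proved next.

\subsection{Remarks}\label{sec:remarks}

\subsubsection*{Existence of discrete minimizers}
The argument is the standard one (compare \cite[Theorem 1]{AMY}). Fix a large $\ell$, and a minimizing sequence $v^i\rightharpoonup v$ with $\|v^i\|_H\le R$. By Lemma \ref{lem:flow}, the deformed vertices converge at every time. Hence $J_\ell(v)\le m_\ell$, and identity constraints pass to the limit. The sliding constraint on one face reads $|\Lambda^i(t)v^i(t)|\le\eps_\ell$. Here the linear forms $\Lambda^i(t)\in V^*$ are uniformly bounded and depend continuously on the deformed face, whose limit is nondegenerate by Lemma \ref{lem:tri}. So $\Lambda^i$ converges in $L^2(0,1;V^*)$ to the form $\Lambda$ associated with $v$. For every measurable $E\subset[0,1]$ we get $|\int_E\Lambda v\,dt|=\lim|\int_E\Lambda^iv^i\,dt|\le\eps_\ell|E|$. Therefore $v$ is feasible, and the proof of Theorem \ref{th:main} is complete. \qed

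\subsubsection*{Matching with currents}
We check that (i) and $r_\ell\to0$ imply (ii) for the cost of \cite{VG}, which is the one used in \cite{ATTY}. Assume that surfaces and faces are oriented, and that the $\psi_f$ and the coordinates on the faces respect orientations. Let $W$ be a Hilbert space of vector fields with a continuous reproducing kernel. The surface $\phi(S_k)$ and the deformed mesh are represented in $W^*$ by the vector measures
\[
\mu(\phi)=\sum_{f\in F_{k,\ell}}\int_f\tilde N[\phi\circ\psi_f](y)\,\delta_{\phi(\psi_f(y))}\,dy,\qquad
\mu_\ell(\phi)=\sum_{f\in F_{k,\ell}}\int_f\tilde N[I_f\phi]\,\delta_{b(\phi,f)}\,dy,
\]
where $b(\phi,f)$ is the barycenter of the deformed face. The first expression is the unit normal times the area measure, and does not depend on $\ell$. The costs are sums of squared distances in $W^*$ from such measures to those of the targets.

Since the kernel is continuous, $(a,x)\mapsto a\delta_x\in W^*$ is uniformly continuous on bounded sets. If $\phi^\ell\to\phi$ as in (ii), then by \eqref{eq:interp} the difference between the integrands of $\mu_\ell(\phi^\ell)$ and $\mu(\phi)$ tends to $0$ uniformly. The total area of the faces is at most $(1-\eta_\ell)^{-2}\,\mathrm{area}(S_k)$. So $\mu_\ell(\phi^\ell)\to\mu(\phi)$, which gives (ii). Targets triangulated in the same way are handled by taking $\phi^\ell=\phi=\id$.

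\section{Examples with Thin Triangles}\label{sec:examples}

The following variations on Schwarz's lantern show that (i) alone is not enough. They use the lifting of circles to a paraboloid, familiar from Delaunay triangulations. If $f$ has circumcenter $o$, then for any point $x_0$ and any two vertices $z,z'$ of $f$,
\begin{equation}\label{eq:lift}
|z-x_0|^2-|z'-x_0|^2=2(o-x_0)\cdot(z-z').
\end{equation}

\subsection{Normals of Deformed Faces}
\emph{Under {\rm(i)}, the normals of the deformed faces approach those of the deformed surfaces uniformly, for every $\phi\in\bigcup_M\CD_M$, if and only if $r_\ell\to0$.}

Sufficiency was shown in the proof of Lemma \ref{lem:tri}. Suppose that $r_\ell\not\to0$. Along a subsequence, there are faces with circumcenters $o_\ell$ and circumradii at least $r>0$ that shrink to a point $x_0$, and whose unit normals tend to some $\nu$. Choose $\phi$ equal to $x+|x-x_0|^2\nu$ near $x_0$. Since $d\phi(x_0)$ is the identity, $\nu$ is normal to the deformed surface at $x_0$. Let $\tau_\ell$ be the unit vector pointing from a vertex of the face to $o_\ell$. By \eqref{eq:lift}, the deformed face is parallel to $\tau_\ell+2((o_\ell-x_0)\cdot\tau_\ell)\nu$. Since $\tau_\ell\cdot\nu\to0$ and $\liminf\,(o_\ell-x_0)\cdot\tau_\ell\ge r$, its normal stays away from $\pm\nu$.

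\subsection{Locking of a Sliding Interface}
\emph{If $r_\ell\to0$ is not assumed, the sliding case of Theorem \ref{th:main} can fail for every sequence $\eps_\ell\to0$, even though {\rm(i)} and {\rm(ii)} hold.}

Take $n=2$, and let $(e_1,e_2,e_3)$ be the canonical basis. Let $S_1$ be a smooth closed surface of revolution about $\mR e_3$ that contains the disc $\{x_3=0,\ |x|\le2\}$. Put
\[
X(x)=(x_1^2+x_2^2)\,e_3,\qquad Y(x)=e_3\times x .
\]
Let $V_1$ and $V_2$ be the lines spanned by $X+Y$ and by $X$, these generators having norm $1$. We cut the fields off outside a ball so large that controls of norm at most $3$ keep a neighborhood of $S_1$ inside it. A control has the form $u=(\alpha(X+Y),\beta X)$ with $\alpha,\beta\in L^2(0,1)$. If its norm is at most $3$, then near $S_1$ we have $\varphi^u_2(t)=\id+s(t)X$, where $s(t)=\int_0^t\beta$.

Use the current cost with target $(\id+X)(S_1)\neq S_1$ and a Gaussian kernel, scaled so that $J(0)=2$. For $\alpha=\beta=1$, the two flows differ by a rotation that preserves $S_1$. This control slides, reaches the target and has cost $1$. So $0$ is not a minimizer of \eqref{eq:P}.

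Start with inscribed triangulations satisfying (i) and $r_\ell\to0$. At each step, choose a face in the flat disc, so that these faces shrink to the point $e_1$. Inside the chosen face, take two disjoint triangles $f^\pm_\ell$ inscribed in short arcs of unit circles, with centers $o^\pm_\ell\to e_1\pm e_2$. Subdivide the face, using only the six new vertices, so that $f^\pm_\ell$ become faces. Assumption (i) persists, by restricting $\psi_f$. So does (ii), because only a bounded number of shrinking faces have changed. The new faces never degenerate under $\varphi^u_2$, so discrete minimizers $u^\ell$ exist for large $\ell$ as in Section \ref{sec:remarks}. They satisfy $\|u^\ell\|_H\le3$.

By \eqref{eq:lift}, the deformed face $f^\pm_\ell$ is orthogonal to $e_3-2s_\ell(t)o^\pm_\ell$. At its vertices, $X\to e_3$ and $Y\to e_2$, uniformly in time. The constraints on these two faces therefore imply, for both signs,
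\[
\alpha_\ell-\beta_\ell\mp2s_\ell\alpha_\ell\to0\quad\text{in }L^2(0,1).
\]
Hence $\alpha_\ell-\beta_\ell\to0$ and $s_\ell\alpha_\ell\to0$, so that $(s_\ell^2)'=2s_\ell\beta_\ell\to0$ in $L^2(0,1)$. It follows that $s_\ell\to0$ uniformly. The bounded sequences $\beta_\ell=s_\ell'$ and $\alpha_\ell$ then tend weakly to $0$. Thus the only weak limit point of $(u^\ell)$ is $0$, which is not a minimizer.

\subsection{Matching Costs}
\emph{Assumption {\rm(i)} does not imply {\rm(ii)} for the current cost.} The implication is stated without proof in \cite{ATTY}, and its failure is the reason why we list (ii) separately.

Keep the surface, the kernel and the starting meshes of the previous example. Inside a flat face, mark four aligned points $p_0,p_1,p_2,p_3$, in this order. Subdivide the face so that it contains $j$ disjoint thin faces, each with vertices close to $p_0,p_1,p_3$ and with an interior point close to $p_2$. Form a second mesh by splitting each thin face into three at this interior point. The map $\id+X$ sends the $p_i$ to four points of a parabola. As the thin faces flatten, the difference between the measures $\mu_\ell(\id+X)$ of the two meshes tends to $jZ$. Here $Z$ is a sum of Dirac masses, with nonzero weights, at the four distinct barycenters of triples of these points. So $Z\ne0$, and we may choose $j$ with $j\|Z\|_{W^*}>2\ell$. If the faces are thin enough, one of the two measures has norm larger than $\ell$. Selecting that mesh at each step gives a sequence that satisfies (i), and whose matching costs are unbounded at a fixed deformation.

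\section{Discussion}

The convergence of the sliding scheme comes down to two estimates. Lemma \ref{lem:tri} compares the discrete and continuous constraints for one deformation, and Lemma \ref{lem:gap} turns an error on normal velocities into an error on positions. They also give quantitative information. Under the hypotheses of Theorem \ref{th:main}, when the flows of a discrete minimizer are applied to the original surfaces, the gap is $O(\eta_\ell+h_\ell)$ for identity constraints and $O(\eps_\ell)$ for sliding constraints. If $\eta_\ell=O(h_\ell)$ and the angles stay away from $\pi$, the tolerance can be taken of the order of the mesh size.

We have not obtained a rate of convergence for the minimizers themselves. As in \cite{ATTY}, time is not discretized, and the convergence result does not cover sliding constraints imposed with zero tolerance.

\end{document}
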